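# A Short Proof of Exponential Decay for Bayesian Detection in Bounded Height Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Tay, Tsitsiklis, and Win that the optimal Bayesian error probability in a sensor tree of bounded height decays exponentially, together with all of the exponent bounds in that theorem. The observations are conditionally i.i.d. with equivalent distributions, and some allowed leaf quantizer is informative. For the lower bounds, the tilted log-likelihood ratios of the quantized observations are also assumed to have uniformly bounded variance. The upper bounds follow from one induction, based on the submultiplicativity of the function $\sqrt{x(2-x)}$. The lower bounds follow from a change of measure and Jensen's inequality. Both arguments apply directly to a finite tree of any shape.

**Index Terms**

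Bhattacharyya coefficient, Chernoff information, decentralized detection, error exponent, tree network.

## I. INTRODUCTION

We consider a binary hypothesis test carried out by sensors that are arranged in a rooted tree. Each sensor passes a short message towards the root, where the decision is made. Every hop may discard information, and the question is whether the error probability nevertheless falls exponentially with the number of sensors.

For the parallel configuration, in which all sensors report directly to the root, the optimal exponent was found by Tsitsiklis [1]. When the height grows with the network, the decay can be sub-exponential, as in tandems [2] and regular trees [3], [4]. Tay, Tsitsiklis, and Win treated trees of bounded height under the Neyman-Pearson criterion in [5], and under the Bayesian criterion in [6]. The main result of [6] is its Theorem 1. Under the assumptions recalled in Section II, it asserts exponential decay for every tree sequence of height $h$. It also shows that, when almost all nodes are leaves, the exponent is within a factor $2^{h-1}$ of the parallel one.

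The proof in [6], which is the simplest that we know of, has several stages. The tree is first modified so that all leaves are at the same depth. If almost all nodes are leaves, the proof then invokes an error bound from [5], expressed through recursively defined Fenchel-Legendre transforms, and evaluates the recursion. Otherwise, it outlines a separate induction that prunes the tree. The lower bounds rest on Chernoff's theorem, on [1], and on an adaptation of the argument in [1].

In this paper, we prove the whole theorem without the tree modification, the transforms, the pruning, or the results of [1] and [5]. The next example shows what allows the two cases to be merged.

**Example 1** (Large and Small Clusters). Suppose that a relay reduces the messages from a cluster of leaves to one bit, whose two error probabilities sum to $x<1$. The Bhattacharyya coefficient of this bit is at most $\sqrt{2x}$. For a large cluster, $x$ is exponentially small, and the square root accounts for the loss of a factor of two in the exponent. For a cluster of two noisy leaves, $x$ may exceed $1/2$, and the bound says nothing. The sharper bound $\varphi(x)=\sqrt{x(2-x)}$ is useful in both situations, because it is less than 1 whenever $x<1$. $\square$

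The key observation is that $\varphi(xy)\le\varphi(x)\varphi(y)$. As a consequence, each cluster of leaves contributes its own factor to a bound on the error probability, regardless of how the rest of the tree is arranged.

The other ingredients are known. The strategy that we analyze is the one used in [6] when almost all nodes are leaves, and the propagation of Chernoff bounds up a tree is due to [5]. The sum of the two error probabilities under this strategy was tracked in [4] for balanced binary trees. Lemma 1 below restates the classical inequalities of Chernoff [7] and Kailath [8], the second of which is also associated with Le Cam. Our lower bound is a variant of the tilting argument of Shannon, Gallager, and Berlekamp [9], which also underlies [1]. We use Jensen's inequality, another standard device, in place of Chebyshev's. (See [10] for sharper estimates under third moment conditions.) Our contribution is the use of submultiplicativity and the resulting product bound in Proposition 1.

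The paper is organized in three further sections. Section II sets out the model and the assumptions, Section III states and proves the theorem, and Section IV concludes.

## II. PROBLEM FORMULATION

We use the model of [6]. The hypotheses $H_0$ and $H_1$ have priors $\pi_0,\pi_1>0$ and associated measures $\mathbb P_0,\mathbb P_1$. For $n\ge2$, let $T_n$ be a tree with $n$ nodes, whose arcs point towards its root $f$, the *fusion center*. We assume that every $T_n$ has height at most $h$, for a fixed $h\ge1$. Let $l_n$ be the number of leaves, and let $m_n=n-l_n$. The paths from the leaves to $f$ cover the tree, so $n\le hl_n+1$. Hence $l_n\to\infty$, and

$$z=\liminf_{n\to\infty}\frac{l_n}{n}\ \ge\ \frac1h .$$

Under $H_j$, the observations $X_v$ at the nodes are i.i.d. copies of a random variable $X$ with law $\mathbb P_j^X$. A leaf $v$ sends $Y_v=\gamma_v(X_v)$, where $\gamma_v$ is chosen from a given set $\Gamma$ of quantizers. Any other node $v$ forms $Y_v$ from $X_v$ and the messages of its immediate predecessors. The output $Y_f\in\{0,1\}$ is the decision. As in [5] and [6], the rules available to non-leaf nodes include the one-bit likelihood ratio test, defined below, on the received messages. They are otherwise arbitrary.

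A *strategy* is a choice of rule at every node, and its error probability is $P_e=\pi_0\mathbb P_0(Y_f=1)+\pi_1\mathbb P_1(Y_f=0)$. In a *relay strategy*, the non-leaf nodes do not use their own observations. Let $P_e^*(T_n)$ and $P_{e,R}^*(T_n)$ be the infima of $P_e$ over all strategies and over relay strategies, respectively. The error exponents of interest are

$$\mathcal E^*=\limsup_{n\to\infty}\frac1n\log P_e^*(T_n),\qquad \mathcal E_R^*=\limsup_{n\to\infty}\frac1{l_n}\log P_{e,R}^*(T_n).$$

**Assumption 1.** *The laws $\mathbb P_0^X$ and $\mathbb P_1^X$ are equivalent. For at least one $\gamma\in\Gamma$, the laws of $\gamma(X)$ under $H_0$ and $H_1$ differ.*

Let $Z$ be any function of the observations. By Assumption 1, its two laws have strictly positive densities $p_0,p_1$ with respect to a common measure. We define

$$\varepsilon(Z)=\int\min\{p_0,p_1\},\qquad \Lambda(Z;\lambda)=\log\int p_0^{1-\lambda}p_1^{\lambda},\quad \lambda\in[0,1].$$

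A binary decision $D$ based on $Z$ satisfies

$$\mathbb P_0(D=1)+\mathbb P_1(D=0)=\int_{D=1}p_0+\int_{D=0}p_1\ \ge\ \varepsilon(Z). \tag{1}$$

Equality holds for the *likelihood ratio test*, which sets $D=1$ exactly when $p_1>p_0$. For this test, $\mathbb P_0(D=1)\le\mathbb P_1(D=1)$ and $\mathbb P_1(D=0)\le\mathbb P_0(D=0)$, so that

$$\varepsilon(D)=\mathbb P_0(D=1)+\mathbb P_1(D=0)=\varepsilon(Z). \tag{2}$$

The function $\Lambda(Z;\cdot)$ is the log-moment generating function of $L=\log(p_1/p_0)$ under $H_0$. It is continuous on $[0,1]$, zero at both endpoints, and smooth on $(0,1)$. Its derivatives $\Lambda'$ and $\Lambda''$ are the mean and variance of $L$ under the tilted density $e^{-\Lambda(Z;\lambda)}p_0^{1-\lambda}p_1^\lambda$. If the two laws of $Z$ differ, then $\Lambda(Z;1/2)<0$ by the Cauchy-Schwarz inequality. If they agree, then $\Lambda(Z;\cdot)\equiv0$. In either case, we can fix a minimizer $\lambda_Z\in(0,1)$, and we have $\Lambda'(Z;\lambda_Z)=0$. Let

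$$C(Z)=-\Lambda(Z;\lambda_Z),\qquad V(Z)=\Lambda''(Z;\lambda_Z).$$

Both quantities are finite, and $C(Z)$ is the Chernoff information of $Z$.

We write $C_\Gamma=\sup_{\gamma\in\Gamma}C(\gamma(X))$, which is positive by Assumption 1. The likelihood ratio of $\gamma(X)$ is a conditional expectation, under $H_0$, of that of $X$. Since $x^\lambda$ is concave, Jensen's inequality gives $C_\Gamma\le C(X)$.

**Assumption 2.** *There is a finite $b$ such that $\Lambda''(\gamma(X);\lambda)\le b$ for every $\gamma\in\Gamma$ and every $\lambda\in(0,1)$.*

These two assumptions are implied by Assumptions 1 and 2 of [6]. That paper also requires finite Kullback-Leibler divergences, which we will not need.

## III. EXPONENTIAL DECAY

In this section, we prove Theorem 1 of [6]. Let

$$\mathcal E_P^*=-C_\Gamma=\inf_{\gamma\in\Gamma}\min_{\lambda\in[0,1]}\Lambda(\gamma(X);\lambda).$$

This is the optimal exponent of the parallel configuration [1]. We do not assume that fact, which is the case $h=1$ of (5) below.

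**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(T_n)$ be any sequence of trees of height at most $h$. Then,*

$$\mathcal E_P^*\le\mathcal E_R^*<0, \tag{3}$$

*and*

$$\min_{\lambda\in[0,1]}\log\mathbb E_0\left[\left(\frac{d\mathbb P_1^X}{d\mathbb P_0^X}\right)^{\lambda}\right]\le\mathcal E^*\le z\,\mathcal E_R^*<0. \tag{4}$$

*If, in addition, $z=1$, then*

$$\mathcal E_P^*\le\mathcal E^*\le\mathcal E_R^*\le\frac{1}{2^{h-1}}\,\mathcal E_P^*. \tag{5}$$

The theorem will follow from an upper bound and a lower bound on $P_e$ for a single tree. In the next two subsections, we fix a tree of height at most $h$, with $l$ leaves and $m$ non-leaf nodes.

### A. An Upper Bound on the Error Probability

For $x\in[0,1]$, let

$$\varphi(x)=\sqrt{x(2-x)}=\sqrt{1-(1-x)^2}.$$

This is an increasing map of $[0,1]$ onto itself, with $\varphi(x)\ge x$, and with $\varphi(x)<1$ when $x<1$. Let $\varphi_k$ be its $k$-fold iterate, where $\varphi_0(x)=x$. We begin with two lemmas.

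**Lemma 1.** *Let Assumption 1 hold. If $Z_1,\dots,Z_r$ are functions of the observations that are independent under each hypothesis, then*

$$\varepsilon(Z_1,\dots,Z_r)\le\prod_{i=1}^r e^{\Lambda(Z_i;\lambda)}\quad\text{for all }\lambda\in[0,1], \tag{6}$$

$$\varepsilon(Z_1,\dots,Z_r)\le\prod_{i=1}^r\varphi(\varepsilon(Z_i)). \tag{7}$$

*Proof:* To obtain (6), integrate $\min\{p_0,p_1\}\le p_0^{1-\lambda}p_1^\lambda$ for the joint densities, which are products. For any $Z$, we have $\int\max\{p_0,p_1\}=2-\varepsilon(Z)$, so the Cauchy-Schwarz inequality gives

$$e^{\Lambda(Z;1/2)}=\int\sqrt{\min\{p_0,p_1\}\max\{p_0,p_1\}}\ \le\ \varphi(\varepsilon(Z)).$$

Thus, (7) follows from (6) with $\lambda=1/2$. ■

**Lemma 2.** *For $k\ge0$ and $x,y\in[0,1]$, we have*

$$\varphi_k(xy)\le\varphi_k(x)\varphi_k(y),\qquad \varphi_k(x)\le 2x^{1/2^k}.$$

*Proof:* The identity

$$(2-x)(2-y)-(2-xy)=2(1-x)(1-y)$$

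shows that $\varphi(xy)\le\varphi(x)\varphi(y)$. Since $\varphi$ is increasing, the same inequality holds for its iterates. The second claim follows from $\varphi(x)\le\sqrt{2x}$ by induction on $k$. ■

For a non-leaf node $v$, let $d(v)\ge0$ be the number of leaves among its immediate predecessors.

**Proposition 1.** *Let Assumption 1 hold. Fix $\gamma\in\Gamma$, and let $\theta=e^{-C(\gamma(X))}$. Consider the relay strategy in which all leaves use $\gamma$, and each non-leaf node applies the likelihood ratio test to the messages that it receives. Then,*

$$P_e\ \le\prod_{v\text{ non-leaf}}\varphi_{h-1}\big(\theta^{d(v)}\big)\ \le\ \min\Big\{\varphi_{h-1}(\theta)^{\,l},\ 2^m\,\theta^{\,l/2^{h-1}}\Big\}. \tag{8}$$

*Proof:* For a non-leaf node $v$, let $W_v$ be the vector of the $d(v)$ messages that $v$ receives from leaves (a constant if $d(v)=0$). Applying (6) with $\lambda=\lambda_{\gamma(X)}$, we have $\varepsilon(W_v)\le\theta^{d(v)}$.

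Let $N(v)$ be the set of non-leaf nodes in the sub-tree rooted at $v$, including $v$ itself. We show by induction on $k\ge1$ that, whenever this sub-tree has height at most $k$,

$$\varepsilon(Y_v)\le\prod_{w\in N(v)}\varphi_{k-1}\big(\theta^{d(w)}\big). \tag{9}$$

If $k=1$, then $v$ receives only $W_v$, and (2) gives $\varepsilon(Y_v)=\varepsilon(W_v)\le\theta^{d(v)}$.

Now let $k\ge2$, and let $u_1,\dots,u_r$, with $r\ge0$, be the immediate predecessors of $v$ that are not leaves. Their sub-trees have height at most $k-1$. The inputs $W_v,Y_{u_1},\dots,Y_{u_r}$ depend on disjoint sets of observations, so they are independent under each hypothesis. From (2), (7), and the induction hypothesis,

$$\begin{aligned}
\varepsilon(Y_v)=\varepsilon(W_v,Y_{u_1},\dots,Y_{u_r})
&\le\varphi\big(\theta^{d(v)}\big)\prod_{i=1}^r\varphi\Big(\prod_{w\in N(u_i)}\varphi_{k-2}\big(\theta^{d(w)}\big)\Big)\\
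&\le\varphi_{k-1}\big(\theta^{d(v)}\big)\prod_{i=1}^r\ \prod_{w\in N(u_i)}\varphi_{k-1}\big(\theta^{d(w)}\big).
\end{aligned}$$

The last step uses $\varphi\le\varphi_{k-1}$ and the submultiplicativity of $\varphi$. This proves (9).

By (2), $P_e\le\varepsilon(Y_f)$, so (9) with $v=f$ and $k=h$ gives the first inequality in (8). By Lemma 2, the factor $\varphi_{h-1}(\theta^{d(v)})$ is at most $\varphi_{h-1}(\theta)^{d(v)}$, and also at most $2\theta^{d(v)/2^{h-1}}$. Since there are $m$ factors and $\sum_v d(v)=l$, the second inequality follows. ■

### B. A Lower Bound on the Error Probability

The lower bound ignores the arcs of the tree. We tilt each independent input by its own parameter, so that leaves with different quantizers and unquantized observations can be treated together.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Every strategy satisfies*

$$P_e\ \ge\ \min\{\pi_0,\pi_1\}\,\exp\Big(-l\,C_\Gamma-m\,C(X)-\sqrt{l\,b+m\,V(X)}\Big). \tag{10}$$

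*For a relay strategy, (10) also holds with $m$ replaced by $0$.*

*Proof:* Let $Z_v=\gamma_v(X_v)$ if $v$ is a leaf, and $Z_v=X_v$ otherwise. For a relay strategy, we omit the non-leaf nodes throughout. The decision $Y_f$ is a function of $Z=(Z_v)_v$, so (1) gives $P_e\ge\min\{\pi_0,\pi_1\}\,\varepsilon(Z)$.

Let $p_{0,v},p_{1,v}$ be the densities of $Z_v$, and let $p_0,p_1$ be their products over $v$. Write $L_v=\log(p_{1,v}/p_{0,v})$, $\lambda_v=\lambda_{Z_v}$, and $S=\sum_vL_v=\log(p_1/p_0)$. Let $\mathbb Q$ be the product of the tilted laws, which has density

$$q=\prod_v e^{C(Z_v)+\lambda_vL_v}\,p_{0,v}.$$

Under $\mathbb Q$, the $L_v$ are independent, with mean zero and variance $V(Z_v)$. Using $\min\{p_0,p_1\}\ge p_0e^{-|S|}$ and then Jensen's inequality, we obtain

$$\begin{aligned}
\varepsilon(Z)&\ge\mathbb E_{\mathbb Q}\exp\Big(-\sum_vC(Z_v)-\sum_v\lambda_vL_v-|S|\Big)\\
&\ge\exp\Big(-\sum_vC(Z_v)-\mathbb E_{\mathbb Q}|S|\Big).
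\end{aligned}$$

Moreover, $(\mathbb E_{\mathbb Q}|S|)^2\le\mathbb E_{\mathbb Q}[S^2]=\sum_vV(Z_v)$. Each leaf has $C(Z_v)\le C_\Gamma$ and $V(Z_v)\le b$, while each other node contributes $C(X)$ and $V(X)$. The proposition follows. ■

### C. Proof of Theorem 1

We first obtain the lower bounds from Proposition 2, in which the square root term is $O(\sqrt n)$. The relay version gives $\mathcal E_R^*\ge-C_\Gamma=\mathcal E_P^*$. Since $C_\Gamma\le C(X)$, the general version gives $\mathcal E^*\ge-C(X)$, which is the first inequality in (4). If $z=1$, then $m_n/n\to0$, and the general version gives $\mathcal E^*\ge\mathcal E_P^*$.

We next apply Proposition 1. By Assumption 1, we can choose $\gamma$ so that $\theta<1$. The first term of the minimum in (8) then yields

$$\mathcal E_R^*\le\log\varphi_{h-1}(\theta)<0.$$

If $z=1$, then $m_n/l_n\to0$, and the second term yields $\mathcal E_R^*\le-C(\gamma(X))/2^{h-1}$ for every $\gamma\in\Gamma$. Optimizing over $\gamma$ gives the last inequality in (5).

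Finally, take any $c$ with $\mathcal E_R^*<c<0$. For large $n$, we have $\log P_e^*(T_n)\le\log P_{e,R}^*(T_n)\le c\,l_n$, and therefore $\mathcal E^*\le cz$. Letting $c$ decrease to $\mathcal E_R^*$, we obtain $\mathcal E^*\le z\mathcal E_R^*$, and the right-hand side is negative because $z\ge1/h$. This completes (4) and, when $z=1$, gives the middle inequality in (5). ■

## IV. CONCLUSION

We derived Theorem 1 of [6] from two inequalities, (8) and (10), that hold for finite trees. The first shows that a single strategy gives exponential decay for every tree sequence of bounded height. With a nearly optimal leaf quantizer, the same strategy comes arbitrarily close to the bound $\mathcal E_P^*/2^{h-1}$ when almost all nodes are leaves. The first inequality also gives an explicit rate of decay, $-\log\varphi_{h-1}(\theta)$ per leaf, which depends on the tree only through its height.

Assumption 2 was used only in Proposition 2. For the parallel configuration with finite message alphabets, Chen and Papamarcou [11] showed that such a variance condition can be removed. We have not considered the further results of [6], which give exact exponents for symmetric and rapidly branching trees under restricted classes of strategies.

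## REFERENCES

[1] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control, Signals, Syst.*, vol. 1, pp. 167–182, 1988.

[2] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, pp. 4767–4771, 2008.

[3] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[4] Z. Zhang, A. Pezeshki, W. Moran, S. D. Howard, and E. K. P. Chong, "Error probability bounds for balanced binary relay trees," arXiv:1105.1187, 2011.

[5] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inf. Theory*, vol. 54, no. 9, pp. 4155–4168, 2008.

[6] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Bayesian detection in bounded height tree networks," *IEEE Trans. Signal Process.*, vol. 57, no. 10, pp. 4042–4051, 2009.

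[7] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, pp. 493–507, 1952.

[8] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, no. 1, pp. 52–60, 1967.

[9] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, vol. 10, no. 1, pp. 65–103, 1967.

[10] Z. Zhou and P. Li, "Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model," arXiv:1812.11269.

[11] P.-N. Chen and A. Papamarcou, "New asymptotic results in parallel distributed detection," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, pp. 1847–1863, 1993.
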